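# Optimal Rates for Nonparametric Identification of Monotone Wiener Systems as the Noise Vanishes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A Wiener system with white Gaussian input, an unknown strictly monotone characteristic, and noise acting between the two subsystems is considered. The output is measured exactly, and bounds on the order and pole radius of the linear part are known. We ask how the attainable accuracy depends jointly on the number $n$ of observations and on a bounded noise-to-signal ratio $\sigma$. An algorithm based on output ranks recovers the normalized impulse response at the rate $\sigma/\sqrt n+\sqrt\sigma/n+1/n^2$, for any noise independent of the input. For i.i.d. noise of unknown distribution, a second algorithm recovers a Lipschitz characteristic pointwise at the rate $\sqrt{\sigma/n}+1/n$, up to a fixed shift of the argument which is zero for symmetric noise. Neither algorithm needs $\sigma$ or a bandwidth. For white Gaussian noise and characteristics with slope between $1/2$ and $2$, both rates are minimax up to constants.**

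*Keywords*— **System identification, Wiener system, nonparametric estimation, ranks, minimax rate, small noise**

## I. Introduction

In the Wiener system studied by Greblicki [7], a linear dynamic subsystem is followed by additive noise and then by an unknown invertible nonlinearity. He recovers the inverse characteristic by kernel regression of the input on the output, obtains the rate $n^{-1/3}$, and compares it with the parametric rate $n^{-1/2}$. For the impulse response he suggests a cross-correlation estimate. Subsequent kernel and series algorithms are collected in Greblicki and Pawlak [8]. For parametric treatments of noise entering before the nonlinearity, see Hagenblad *et al.* [9] and Wahlberg and Ljung [20].

That model has a special feature. No noise follows the nonlinearity, so the outputs reveal the exact order of the values of the inner signal. When the noise is weak, this order is very informative, and $n^{-1/2}$ is no longer the right benchmark. A cross-correlation, in contrast, keeps fluctuating with the input even when the noise is switched off. We therefore ask: *how accurately can the two subsystems be identified as the noise vanishes, and when does ignorance of the characteristic begin to cost anything?*

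Monotonicity has been exploited in Wiener systems by Zhang *et al.* [21], Bai and Reyland [1], and Pelckmans [16], whose guarantees concern identifiability and consistency. The closest statistical results deal with transformation models and independent observations. There, the rank estimates of Han [10] and of Cavanagh and Sherman [3] recover the linear coefficients at the rate $n^{-1/2}$, see Sherman [18]. Horowitz [12] and Chen [4] attain this rate for the transformation under an unknown noise distribution. A recent rank-based treatment is Hoff and Basu [11].

These rates refer to a fixed noise distribution. Without noise, faster convergence is to be expected, and we do not claim that observation as new. For example, Cover [5] shows that $n$ points in $R^d$ admit on the order of $n^{2(d-1)}$ linear orderings, which suggests an accuracy of $n^{-2}$. We know of no result giving the optimal rates between these extremes, even for a static system.

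In this paper we determine them, without logarithmic losses, for Gaussian input and stable dynamics of bounded order.

| Noise level | Impulse response | Characteristic at a point |
|---|---|---|
| $n^{-1}\le\sigma\le\bar\sigma$ | $\sigma/\sqrt n$ | $\sqrt{\sigma/n}$ |
| $n^{-2}\le\sigma\le n^{-1}$ | $\sqrt\sigma/n$ | $1/n$ |
| $0\le\sigma\le n^{-2}$ | $1/n^2$ | $1/n$ |

Here $\bar\sigma$ is any fixed bound. The entries are minimax rates for white Gaussian noise and characteristics with slope in $[1/2,2]$. The upper bounds hold under much weaker assumptions. In the first row, the impulse response is recovered as accurately, up to a constant, as if the characteristic were known. In the second, its error scales as the square root of the noise level, and no algorithm can avoid this.

## II. Identification Problem

The system operates in the stationary regime and is described by

$$X_{i+1}=AX_i+\mathbf bU_i,\qquad W_i=\mathbf c^TX_i,\tag{1}$$

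$$V_i=W_i+Z_i,\qquad Y_i=m(V_i).\tag{2}$$

The inputs $U_i$ are independent standard normal variables. For a summable sequence $u$, let

$$W_i(u)=\sum_{l\ge1}u(l)U_{i-l},\qquad \|u\|^2=\sum_{l\ge1}u^2(l).$$

Thus $W_i=W_i(k)$, where $k(l)=\mathbf c^TA^{l-1}\mathbf b$ is the impulse response.

The characteristic $m$ is strictly monotone and need not be continuous. A gain of either sign can be moved from one subsystem to the other, so we take $m$ increasing and $\|k\|=1$.

We know numbers $d\ge1$ and $0\le\rho<1$ such that $A$ has dimension at most $d$ and spectral radius at most $\rho$. The set of all such unit-norm responses is denoted by $\mathcal K$. The true order may be smaller than $d$. We exclude the trivial case $d=1$, $\rho=0$, in which $\mathcal K$ has two elements.

The noise process is independent of the input process, and

$$EZ_i^2\le\sigma^2\ \text{ for all } i,\qquad 0\le\sigma\le\bar\sigma.\tag{3}$$

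Further assumptions on it are stated where needed. We observe $Y_1,\dots,Y_n$ and $U_{1-n},\dots,U_{n-1}$, so the record spans $2n$ instants. The two rates are

$$\delta_n=\frac{\sigma}{\sqrt n}+\frac{\sqrt\sigma}{n}+\frac1{n^2},\qquad \tau_n=\sqrt{\frac\sigma n}+\frac1n.\tag{4}$$

Positive constants $c,C$ may change from line to line. They depend only on $d,\rho,\bar\sigma$, and on the point at which $m$ is estimated. We write $\xi_n=O_P(a_n)$ if, for every $\eta>0$, there are $M$ and $n_0$, depending only on those quantities and $\eta$, such that $\Pr\{|\xi_n|>Ma_n\}\le\eta$ for $n\ge n_0$. Our bounds are therefore uniform: $k$, $m$, $\sigma$, and the noise distribution may all vary with $n$. Finally, $\langle a_{ij}\rangle$ denotes the average of $a_{ij}$ over $1\le i<j\le n$.

## III. Identification Algorithms

For $\kappa\in\mathcal K$, compute the model output $\bar W_i(\kappa)=\sum_{l=1}^n\kappa(l)U_{i-l}$ and the ratio

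$$\gamma_n(\kappa)=\frac{\langle \operatorname{sgn}(Y_i-Y_j)(\bar W_i(\kappa)-\bar W_j(\kappa))\rangle}{\langle|\bar W_i(\kappa)-\bar W_j(\kappa)|\rangle},\tag{5}$$

with $0/0=0$. This is the Gini correlation of Schechtman and Yitzhaki [17]. Our estimate of $k$ is any measurable $k_n\in\mathcal K$ satisfying

$$\gamma_n(k_n)\ge\sup_{\kappa\in\mathcal K}\gamma_n(\kappa)-n^{-5}.\tag{6}$$

For finite impulse responses, i.e., for $\rho=0$, it is found by linear programming. One minimizes the denominator of (5) with the numerator fixed at one, and then normalizes.

The following heuristic explains $\delta_n$. Turning $k$ through an angle $t$ reverses the order of about $n^2t$ pairs. The noise reverses about $n^2\sigma$ pairs, and their net effect fluctuates by about $(n^3\sigma^2+n^2\sigma)^{1/2}$. The turn becomes visible when $n^2t$ exceeds both this fluctuation and one.

To recover the characteristic, put $\hat W_i=\bar W_i(k_n)$. Define $m_n(v)$ as the smallest $y\in\{Y_1,\dots,Y_n\}$ for which

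$$\sum_{i=1}^n e^{v\hat W_i}\,1\{Y_i\le y\}\ \ge\ \sum_{i=1}^n e^{v\hat W_i}\,1\{\hat W_i\le v\}.\tag{7}$$

Exponential weights translate a standard normal distribution by $v$ and leave the noise unchanged. Hence (7) estimates the median output of the system with its inner signal shifted by $v$. The right-hand side stands for half of the total weight. Writing it in this form makes the fluctuations of the two sides cancel as $\sigma\to0$. Reweighting by a known regressor density while subtracting an indicator is familiar from binary response models, see Lewbel [13].

Unlike inverse regression, (7) does not require Gaussian noise. Indeed, if $f$ is the density of $V_1$, integration by parts gives $E[U_0\mid Y_1=m(x)]=-k(1)f'(x)/f(x)$. For $k(1)\ne0$, this is proportional to $x$ only if the noise is Gaussian or absent.

## IV. Convergence of the Algorithms

Let $q=(1+\rho)/2$ and $\Xi_i=\sum_{l\ge1}q^{l/2}|U_{i-l}|$. This variable has all exponential moments. By Lemma 1 in the Appendix, for every $\kappa\in\mathcal K$,

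$$|W_i(\kappa)|\le C\Xi_i,\qquad |W_i(\kappa)-\bar W_i(\kappa)|\le Cq^{n/2}\Xi_i,\qquad |W_i(\kappa)-W_i|\le C\|\kappa-k\|\Xi_i.\tag{8}$$

*Theorem 1:* Let $k\in\mathcal K$ and let $m$ be strictly increasing. Let the noise be any sequence independent of the input and satisfying (3). Then

$$\|k_n-k\|=O_P(\delta_n).$$

*Proof:* Write $D_{ij}(u)=W_i(u)-W_j(u)$, $D_{ij}=D_{ij}(k)$, and $\zeta_{ij}=Z_i-Z_j$. By monotonicity,

$$S_{ij}:=\operatorname{sgn}(Y_i-Y_j)=\operatorname{sgn}(D_{ij}+\zeta_{ij}).$$

Define

$$L(u)=\langle|D_{ij}(u)|\rangle,\qquad B(u)=\langle S_{ij}D_{ij}(u)\rangle,\qquad \gamma=B(k)/L(k).$$

We first examine $\gamma$. Lemma 2 with $p=0$ and $\varepsilon=1$ gives

$$L(k)=\frac2{\sqrt\pi}+O_P(n^{-1/2}),\qquad B(k)=\frac2{\sqrt\pi}\langle e^{-\zeta_{ij}^2/4}\rangle+O_P(n^{-1/2}).$$

By Jensen's inequality, the last average is at least $\exp(-\langle\zeta_{ij}^2\rangle/4)$, and $E\langle\zeta_{ij}^2\rangle\le4\sigma^2$. Moreover, $S_{ij}\ne\operatorname{sgn}D_{ij}$ implies $|D_{ij}|\le|\zeta_{ij}|$, so $0\le L(k)-B(k)\le2\langle|\zeta_{ij}|\rangle$. Thus $\gamma>0$ with probability tending to one, and

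$$1/\gamma=O_P(1),\qquad 1-\gamma=O_P(\sigma).\tag{9}$$

When $\gamma>0$, the function $H(u)=\gamma L(u)-B(u)$ is subadditive and positively homogeneous, with $H(k)=0$. By (8), the numerator and denominator of (5) are $O_P(1)$ and differ from $B$ and $L$ by $O_P(q^{n/2})$, uniformly on $\mathcal K$. In particular, $\gamma_n(k)=\gamma+O_P(q^{n/2})$. Multiplying $\gamma_n(k_n)\ge\gamma_n(k)-n^{-5}$ by the denominator at $k_n$, we get

$$\max\{H(k_n),0\}=O_P(n^{-5}).\tag{10}$$

Next we bound $H$ from below at the distance $t=M\delta_n$ from $k$. Here $M\ge1$ will be chosen later, and $n$ is so large that $t\le1/2$. Let $\mathcal U$ be the set of sequences $u$ with $\|u\|=1$, $u\perp k$, and $|u(l)|\le C_1q^l$, where $C_1$ comes from Lemma 1. For $u\in\mathcal U$,

$$H(k+tu)=\gamma J(u)+tN(u)-t(1-\gamma)T(u),\tag{11}$$

where

$$\begin{aligned}
J(u)&=\langle|D_{ij}+tD_{ij}(u)|-|D_{ij}|-t\operatorname{sgn}(D_{ij})D_{ij}(u)\rangle,\\
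N(u)&=\langle(\operatorname{sgn}D_{ij}-S_{ij})D_{ij}(u)\rangle,\\
T(u)&=\langle\operatorname{sgn}(D_{ij})D_{ij}(u)\rangle.
\end{aligned}$$

Apply Lemma 2 with $p=1$. For $N$, take $a_{ij}=|\zeta_{ij}|$ and $\varepsilon=2\sigma$. For $T$, take $\varepsilon=1$. With (9), this yields

$$\sup_{\mathcal U}\big(|N(u)|+(1-\gamma)|T(u)|\big)=O_P(\delta_n).\tag{12}$$

Every term of $J$ is nonnegative by convexity. Since $|x|\ge x^2/4-x^4/64$, a term with $|D_{ij}|\le t/8$ is at least

$$t\left[\frac{D_{ij}^2(u)}4-\frac{D_{ij}^4(u)}{64}-\frac14-\operatorname{sgn}(D_{ij})D_{ij}(u)\right].$$

Discard the other terms and apply Lemma 2 to each of these four summands, with $\varepsilon=t/8$. The second and fourth moments of $N(0,2)$ are $2$ and $12$, and $2/4-12/64-1/4=1/16$. That distribution gives $[-t/8,t/8]$ mass at least $ct$. Since $t\ge Mn^{-2}$,

$$\inf_{\mathcal U}J(u)\ge t\left[c_1t-O_P\!\left(\frac t{\sqrt n}+\frac{\sqrt t}n\right)\right]\ge t^2\left[c_1-O_P(n^{-1/2}+M^{-1/2})\right].\tag{13}$$

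Neither $c_1>0$ nor the constants in these $O_P$ terms depend on $M$.

Fix $\eta>0$. By (9)–(13), we can choose first $M$ and then $n_0$ so that, for $n\ge n_0$, with probability at least $1-\eta$ we have $\gamma>0$ and

$$\inf_{\mathcal U}H(k+tu)\ge c_1\gamma t^2/2>\max\{H(k_n),0\}.\tag{14}$$

Write $k_n=\alpha k+\beta u$, where $u\perp k$, $\|u\|=1$, $\beta\ge0$, and $\alpha^2+\beta^2=1$. If $\beta>0$, Lemma 1 shows that $u\in\mathcal U$. If $\beta\ge t$, both coefficients in

$$k+tu=(1-\alpha t/\beta)k+(t/\beta)k_n$$

are nonnegative. Then $H(k+tu)\le(t/\beta)H(k_n)$, contrary to (14). Hence $\beta<t$ on that event.

If also $\alpha\le0$, then

$$H(k_n)\ge-B(k_n)\ge\sqrt{1-t^2}\,B(k)-t\,O_P(1).$$

By (9) and (10), this has probability tending to zero. For $\alpha>0$, we have $\|k_n-k\|^2=2(1-\alpha)\le2\beta^2<2t^2$, which completes the proof. ■

For identically distributed noise, let $v_0$ be the median of $V_i$. It is zero when the noise is symmetric. In general, it reflects the fact that a constant can be moved from the noise into the argument of $m$.

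*Theorem 2:* In addition to the assumptions of Theorem 1, let the $Z_i$ be independent and identically distributed. Then, at every $v\in R$,

$$m_n(v)=m(v+v_0+\theta_n),\qquad \theta_n=O_P(\tau_n).$$

In particular, if $m$ has Lipschitz constant $K$, then $|m_n(v)-m(v+v_0)|=O_P(K\tau_n)$.

*Proof:* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $F$ be the distribution function of $V_i$. By (3), $F'(x)=E\varphi(x-Z_i)$ is bounded below by a positive constant on each bounded interval. Also, $|F-\Phi|\le\sigma$ and $v_0^2\le2EV_i^2\le C$. Therefore $|v_0|\le C|\Phi(v_0)-1/2|\le C\sigma$.

Define the nondecreasing function

$$\hat R(x)=\frac1n\sum_{i=1}^n e^{v\hat W_i-v^2/2}\big(1\{V_i\le x\}-1\{\hat W_i\le v\}\big).$$

Then $m_n(v)=m(V^*)$, where $V^*$ is the smallest $V_i$ at which $\hat R\ge0$. Put $t=M\tau_n$ and $x_\pm=v+v_0\pm t$, with $n$ so large that $t\le1$. If $\hat R(x_-)<0<\hat R(x_+)$, then $x_-<V^*\le x_+$. It suffices to show that this event has probability close to one for large $M$.

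Let $R$ be defined like $\hat R$, with $W_i$ in place of $\hat W_i$. Since $e^{vw-v^2/2}\varphi(w)=\varphi(w-v)$,

$$ER(x)=F(x-v)-1/2,\qquad\text{and so}\qquad \pm ER(x_\pm)\ge ct.\tag{15}$$

Denote the summands of $R(x_\pm)$ by $r_i$. They vanish unless $|W_i-v|\le|Z_i|+|v_0|+t$. As $e^{2vw}\varphi(w)$ is bounded, $Er_i^2\le C(\sigma+t)$.

For $i\ne j$, independence of the noise gives $\operatorname{cov}(r_i,r_j)=\operatorname{cov}(E[r_i|W_i],E[r_j|W_j])$. Gebelein's inequality [6] states that the correlation between functions of two jointly normal variables does not exceed, in absolute value, the correlation of the variables themselves. Thus $|\operatorname{cov}(r_i,r_j)|\le|EW_iW_j|\,Er_i^2$. The correlations of $W_i$ are summable by Lemma 1, and hence

$$\operatorname{var}R(x_\pm)\le C(\sigma+t)/n\le Ct^2(M^{-2}+M^{-1}).\tag{16}$$

It remains to compare $\hat R$ with $R$. On the event $\|k_n-k\|\le M'\delta_n$, (8) gives $|\hat W_i-W_i|\le\beta\Xi_i$, where $\beta=C(M'\delta_n+q^{n/2})$ tends to zero. On this event, for large $n$,

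$$\sup_x|\hat R(x)-R(x)|\le\frac1n\sum_{i=1}^n\left[C\beta\,\Xi_ie^{C\Xi_i}+e^{vW_i}1\{|W_i-v|\le\beta\Xi_i\}\right].\tag{17}$$

The variables $U_{i-l}-k(l)W_i$, $l\ge1$, are jointly independent of $W_i$. Hence $\Xi_i\le C|W_i|+\Xi_i'$, where $\Xi_i'$ is independent of $W_i$ and $E\Xi_i'\le C$. For small $\beta$, the event in the indicator implies $|W_i-v|\le2\beta(C+\Xi_i')$. The right-hand side of (17) therefore has mean at most $C\beta$.

By Theorem 1, $\sup_x|\hat R(x)-R(x)|=O_P(\delta_n)$, and $\delta_n\le C\tau_n$. Together with (15), (16), and Chebyshev's inequality, this proves the theorem. ■

## V. Optimality of the Rates

Let $\mathcal M$ be the class of infinitely differentiable characteristics with $1/2\le m'\le2$. In this section, an estimate may use $\sigma$, the entire input process, and the actual values $Y_1,\dots,Y_n$, not only their ranks.

*Theorem 3:* Let the $Z_i$ be independent $N(0,\sigma^2)$ variables, $0\le\sigma\le\bar\sigma$. There is $c>0$ such that the following hold for all $n\ge2$.

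a) If $k^0,k^1\in\mathcal K$ and $\delta=\|k^1-k^0\|\le c\delta_n$, then every estimate $\tilde k$ satisfies

$$\max_{k\in\{k^0,k^1\}}\ \sup_{m\in\mathcal M}\Pr\{\|\tilde k-k\|\ge\delta/2\}\ge1/3.$$

b) Even if $k\in\mathcal K$ is known, every estimate $\tilde m$ of $m(v)$ satisfies

$$\sup_{m\in\mathcal M}\Pr\{|\tilde m-m(v)|\ge c\tau_n\}\ge1/3.$$

The set $\mathcal K$ contains a nonconstant continuous curve, so $\delta=c\delta_n$ is possible in a). Since $v_0=0$ for Gaussian noise, Theorems 1–3 show that $\delta_n$ and $\tau_n$ are the minimax rates over $\mathcal K\times\mathcal M$.

*Proof:* We use Le Cam's comparison of two mixtures, see [19, Ch. 2]. If two distributions of the observations are at total variation distance $\Delta$, every test errs under one of them with probability at least $(1-\Delta)/2$. It therefore suffices to obtain $\Delta\le1/3$.

a) Assume $\delta>0$. We draw $m$ from the same distribution on $\mathcal M$ under $k^0$ and $k^1$, independently of the input and noise. Three choices of this distribution will give, respectively,

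$$\Delta\le\frac{\sqrt n\,\delta}{2\sigma},\qquad \Delta\le\frac{Cn\delta}{\sqrt\sigma},\qquad \Delta\le C(n^2\delta+n\sqrt\delta).\tag{18}$$

We use the first for $\sigma\ge n^{-1}$, the second for $n^{-2}\le\sigma<n^{-1}$, and the third for $\sigma<n^{-2}$. In each range, $\delta\le c\delta_n$ then implies $\Delta\le1/3$ if $c$ is small.

For the first bound, take $m(x)=x$. The Kullback–Leibler divergence equals $n\delta^2/(2\sigma^2)$, and Pinsker's inequality applies.

For the other two, let $m$ be the random characteristic of Lemma 3, with a parameter $\varepsilon\le1$ specified below. Put

$$w_i=W_i(k^1-k^0),\qquad V_i^s=W_i(k^0)+sw_i+Z_i,\qquad 0\le s\le1.$$

The input has the same distribution under both hypotheses, so $\Delta$ is the mean of the conditional distance given the input. That conditional distance equals

$$\sup_\Psi|E_Z\Lambda(V^1)-E_Z\Lambda(V^0)|.\tag{19}$$

Here $\Psi:R^n\to[0,1]$ ranges over smooth compactly supported functions, $\Lambda$ is associated with $\Psi$ as in Lemma 3, and $E_Z$ averages over the noise. All bounds below are independent of $\Psi$.

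By Lemma 1, for small $\delta$ and $i\ne j$, the centered normal variable $V_i^s-V_j^s$ has variance at least a positive constant. It is jointly normal with $w_i$, whose variance is $\delta^2$. Conditioning on it shows that, for every nonnegative function $\omega$,

$$E\big[|w_i|^p\,\omega(V_i^s-V_j^s)\big]\le C\delta^p\int\omega(x)\,dx,\qquad p=0,1,2.\tag{20}$$

For $x\in R^n$, let $g_i(x)=\min_{j\ne i}|x_i-x_j|$, and define

$$\chi_i(x)=\min\{1,(g_i(x)/\varepsilon-1)_+\},\qquad I(x)=\varepsilon^{-1/2}\sum_{i:\,g_i(x)\ge\varepsilon}w_i^2\big(1+g_i^{-3/2}(x)\big).$$

Bounding the term of the nearest neighbor by the sum over all $j\ne i$ and using (20), we obtain

$$EI(V^s)\le C\delta^2\varepsilon^{-1/2}(n+n^2\varepsilon^{-1/2})\le Cn^2\delta^2/\varepsilon.\tag{21}$$

For the second bound in (18), take $\varepsilon=\sigma$. The random characteristic will conceal the motion of isolated points, and the noise will conceal that of close ones. With $h_i(x)=w_i(1-\chi_i(x))$,

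$$\frac d{ds}E_Z\Lambda(V^s)=E_Z\sum_iw_i\chi_i\,\partial_i\Lambda+E_Z\sum_ih_i\,\partial_i\Lambda,\tag{22}$$

all functions being evaluated at $V^s$. By Lemma 3, the first term is at most $CE_Z\sqrt I$ in absolute value.

Gaussian integration by parts turns the second term into $E_Z[\Lambda\Omega]$, where $\Omega=\sum_i(h_iZ_i/\sigma^2-\partial_ih_i)$. For a Lipschitz vector field $h$, the Gaussian divergence identity [15, Sec. 1.3] states that

$$E_Z\Omega^2=E_Z\Big[\sigma^{-2}\sum_ih_i^2+\sum_{i,j}\partial_jh_i\,\partial_ih_j\Big].$$

The last sum is at most $\sum_i|\nabla h_i|^2$, and $|\nabla g_i|^2\le2$ almost everywhere. By (20),

$$E\Omega^2\le3\sigma^{-2}E\sum_iw_i^2\,1\{g_i(V^s)\le2\sigma\}\le Cn^2\delta^2/\sigma.$$

Thus (19) is at most $\int_0^1E_Z(C\sqrt I+|\Omega|)\,ds$. Averaging over the input and using (21) proves the second bound.

For the third, take $\varepsilon=\delta$ and $\chi=\min_i\chi_i$. By (20), $E[1-\chi(V^s)]\le Cn^2\varepsilon$. Replacing $\Lambda$ by $\chi\Lambda$ in (19) therefore changes the mean of (19) by at most $Cn^2\varepsilon$. The function $s\mapsto(\chi\Lambda)(V^s)$ is Lipschitz. By Lemma 3, its derivative is bounded almost everywhere by

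$$C\sqrt{I(V^s)}+\varepsilon^{-1}\sum_{i<j}(|w_i|+|w_j|)\,1\{|V_i^s-V_j^s|\le2\varepsilon\}.$$

By (20) and (21), this has mean at most $C(n\sqrt\delta+n^2\delta)$. Integration over $s$ completes the proof of (18). This last argument also covers $\sigma=0$.

b) Let $\psi$ be the function used in Lemma 3, and put $b(y)=\beta\psi((y-v)/\ell)$. Take $\beta/\ell\le1/2$ so small that $|b'|\le1/2$. Let $m_0(x)=x$, and let $m_1$ be the inverse of $y+b(y)$. Both belong to $\mathcal M$, they agree outside $(v-\ell,v+\ell)$, and $m_0(v)-m_1(v)=\beta$.

If $\sigma<1/n$, take $\ell=1/(6n)$ and $\beta=c\ell$. The density of $V_i$ is less than one, so the two records coincide with probability at least $2/3$.

If $\sigma\ge1/n$, take $\ell=\sigma$ and $\beta=c\sqrt{\sigma/n}\le c\ell$. Given the input, the outputs are independent. Under $m_1$, their densities are $\sigma^{-1}\varphi((y+b(y)-W_i)/\sigma)(1+b'(y))$. Since $E[Z_ib(V_i)]=\sigma^2Eb'(V_i)$, the Kullback–Leibler divergence equals

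$$nE\left[\frac{b^2(V_1)}{2\sigma^2}+b'(V_1)-\log(1+b'(V_1))\right]\le\frac{Cn\beta^2}\sigma=Cc^2.$$

In both cases, for small $c$, we have $\Delta\le1/3$, while $\beta$ is at least a constant multiple of $\tau_n$. ■

## VI. Final Remarks and Conclusion

At a fixed noise level, a monotone Lipschitz characteristic is recovered at the rate $n^{-1/2}$ without smoothing, whatever the distribution of the i.i.d. noise satisfying (3). As the noise decreases, both algorithms improve without adjustment. For Gaussian noise, the first bound in (18) holds with $m$ known. Ignorance of the characteristic therefore costs only a constant factor in the impulse response as long as $\sigma\ge1/n$. Below that level, the rate $\sigma/\sqrt n$ is no longer attainable.

The results have limits. They rely on Gaussian input of known variance and on exact output measurements. For unknown poles, (6) is a nonconvex search, and we make no claim about its computational cost. The lower bounds concern a class in which only the first derivative of $m$ is restricted. Uniform bounds on higher derivatives may permit faster rates at small noise levels, and we have not determined those rates.

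## Appendix

*Lemma 1:* a) Every linear combination $u$ of two elements of $\mathcal K$ satisfies $|u(l)|\le C_1q^l\|u\|$.

b) For $k\in\mathcal K$, the covariance matrix of $W_i$ at any four or fewer distinct instants has all eigenvalues at least $c$.

*Proof:* a) We have $\sum_lu(l)z^l=P(z)/Q(z)$, where $\deg P\le2d$ and $Q$ is a product of $2d$ factors $1-\lambda z$ with $|\lambda|\le\rho$. On the unit circle, $|Q|\le4^d$. By Parseval's identity, the coefficients of $P$ are therefore at most $4^d\|u\|$ in modulus. On $|z|=1/q$, we have $|Q|\ge(1-\rho/q)^{2d}$, so $|P/Q|\le C\|u\|$ there. Cauchy's estimate gives the assertion.

b) Represent $k$ in the same way, with $d$ in place of $2d$. Let $\mathsf M(P)$ be the geometric mean of $|P|$ on the unit circle. Jensen's formula gives $\mathsf M(Q)=1$. By Kolmogorov's formula [2, Sec. 5.8], the variance of $W_i$ given its whole past is then $\mathsf M^2(P)$.

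Since $\|k\|=1$ and $|Q|\ge(1-\rho)^d$ on the circle, the sum of the moduli of the coefficients of $P$ is at least $(1-\rho)^d$. By Mahler's inequality [14], that sum is at most $2^d\mathsf M(P)$. The conditional variance is thus at least $((1-\rho)/2)^{2d}$.

The determinant of the matrix in question is a product of successive conditional variances, each at least this large. Its trace is at most four, and the assertion follows. ■

In the next lemma, $D_{ij}$ and $\mathcal U$ are as in the proof of Theorem 1.

*Lemma 2:* Let $f_{ij}$ be functions with $|f_{ij}(x)|\le2(1+|x|)$ that vanish for $|x|>a_{ij}$, where $0\le a_{ij}\le\infty$. The collection $(f_{ij},a_{ij})$ may be random but is independent of the input, and $E\min(a_{ij},1)^2\le\varepsilon^2$. Let $\bar f_{ij}$ be the integral of $f_{ij}$ with respect to $N(0,2)$, and let $\nu_p$ be the $p$th moment of $N(0,2)$. Then, for $p=0,\dots,4$,

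$$E\sup_{u\in\mathcal U}\left|\langle f_{ij}(D_{ij})D_{ij}^p(u)-\nu_p\bar f_{ij}\rangle\right|\le C\left(\frac\varepsilon{\sqrt n}+\frac{\sqrt\varepsilon}n\right).$$

*Proof:* Let $e_l$ be the projection of the $l$th coordinate sequence onto the orthogonal complement of $k$. By Lemma 1, the $\ell^1$ norms of $k$ and of all $e_l$ are bounded by $C$. Every $u\in\mathcal U$ equals $\sum_lu(l)e_l$. For fixed $l_1,\dots,l_p$, put

$$h_{ij}=f_{ij}(D_{ij})\prod_{r=1}^pD_{ij}(e_{l_r}),\qquad \mu_{ij}=\bar f_{ij}\,E\prod_{r=1}^p\big(\sqrt2\,W_0(e_{l_r})\big).$$

Multiplying $\langle h_{ij}-\mu_{ij}\rangle$ by $u(l_1)\cdots u(l_p)$ and summing over the indices gives the average in the lemma. The multipliers are dominated by the summable array $C_1^pq^{l_1+\dots+l_p}$. It suffices to prove, uniformly in the indices, that

$$E\langle h_{ij}-\mu_{ij}\rangle^2\le C(\varepsilon^2/n+\varepsilon/n^2).\tag{23}$$

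Let $G_i=(W_i,W_i(e_{l_1}),\dots,W_i(e_{l_p}))$, and let $\lambda(i)$ be the largest absolute entry of $\operatorname{cov}(G_i,G_0)$. The $\ell^1$ bounds imply $\sum_i\lambda(i)\le C$.

Take two different pairs $(i,j)$ and $(i',j')$, which may share an index. Let $\Gamma$ be the covariance matrix of $(G_i-G_j,\,G_{i'}-G_{j'})$, and let $\Gamma^0$ be that of two independent copies of $\sqrt2G_0$. Their entries differ by at most $2\Pi$, where

$$\Pi=\lambda(i-j)+\lambda(i'-j')+\lambda(i-i')+\lambda(i-j')+\lambda(j-i')+\lambda(j-j').$$

Let $\Sigma$ be the submatrix of $\Gamma$ corresponding to $(D_{ij},D_{i'j'})$. Each pair contains an index absent from the other, so Lemma 1b) bounds the eigenvalues of $\Sigma$ from below by $c$. Such a bound holds on the whole segment from $\Gamma$ to $\Gamma^0$, and all entries are bounded there.

Condition on the collection $(f_{ij},a_{ij})$. Then

$$Eh_{ij}h_{i'j'}=\iint f_{ij}(x)f_{i'j'}(y)\,\Theta_\Gamma(x,y)\,dx\,dy,$$

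where $\Theta_\Gamma$ is the $N(0,\Sigma)$ density multiplied by the conditional mean of the product of the other $2p$ coordinates. That conditional mean is a fixed polynomial in $x$, $y$, and the entries of $\Gamma$ and $\Sigma^{-1}$. Differentiating along the segment gives

$$|\Theta_\Gamma(x,y)-\Theta_{\Gamma^0}(x,y)|\le C\,\Pi\,e^{-c(x^2+y^2)}.$$

Since $e_l\perp k$, the integral with $\Gamma^0$ equals $\mu_{ij}\mu_{i'j'}$. Writing $b_{ij}=\min(a_{ij},1)$, we obtain

$$|Eh_{ij}h_{i'j'}-\mu_{ij}\mu_{i'j'}|\le C\,\Pi\,b_{ij}b_{i'j'}.$$

The same representation for a single pair gives

$$|Eh_{ij}-\mu_{ij}|\le C\lambda(i-j)b_{ij},\qquad|\mu_{ij}|\le Cb_{ij},\qquad Eh_{ij}^2\le Cb_{ij}.$$

Now remove the conditioning. Different pairs satisfy $|E(h_{ij}-\mu_{ij})(h_{i'j'}-\mu_{i'j'})|\le C\Pi\varepsilon^2$, and equal pairs contribute at most $C\varepsilon$ each. The sum of $\Pi$ over all quadruples is at most $Cn^3$. Dividing $C(n^3\varepsilon^2+n^2\varepsilon)$ by $\binom n2^2$ proves (23). ■

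*Lemma 3:* For every $0<\varepsilon\le1$, there is a random $m\in\mathcal M$ with the following property. Let $\Psi:R^n\to[0,1]$ be smooth and compactly supported, and put $\Lambda(x)=E\Psi(m(x_1),\dots,m(x_n))$. Given $x\in R^n$, let $g_i=\min_{j\ne i}|x_i-x_j|$ and $\mathcal I=\{i:g_i\ge\varepsilon\}$. Then, for all numbers $w_i$,

$$\Big|\sum_{i\in\mathcal I}w_i\,\partial_i\Lambda(x)\Big|^2\le C\varepsilon^{-1/2}\sum_{i\in\mathcal I}w_i^2\big(1+g_i^{-3/2}\big).$$

*Proof:* Fix a smooth $\psi:R\to[0,1]$ equal to one on $[-1/2,1/2]$ and to zero outside $(-1,1)$. Let $\xi_{\ell,j}$ be independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. This density vanishes at the endpoints. Its logarithmic derivative $\phi$ has mean zero and variance $\pi^2$. Define

$$m(x)=x+a\varepsilon^{1/4}\sum_\ell\sum_{j=-\infty}^\infty\ell^{3/4}\,\xi_{\ell,j}\,\psi(2x/\ell-j),$$

where $\ell$ runs over those of $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that do not exceed one. At each point, at most two terms of each scale contribute. Hence $m$ is smooth and

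$$|m'-1|\le4a\sup|\psi'|\sum_{r\ge0}2^{-r/4}\le1/2$$

for a small absolute constant $a$.

For $i\in\mathcal I$, choose the largest scale $\ell_i\le\min(g_i,1)$ and an integer $j_i$ nearest to $2x_i/\ell_i$. The corresponding bump equals one and has derivative zero at $x_i$. Its support lies within $3\ell_i/4$ of $x_i$ and so contains no other $x_j$.

The selected coefficients $\xi_i=\xi_{\ell_i,j_i}$ are therefore distinct. Among the values $m(x_1),\dots,m(x_n)$, the coefficient $\xi_i$ affects only $m(x_i)$, with derivative $\alpha_i=a\varepsilon^{1/4}\ell_i^{3/4}$. None of the derivatives $m'(x_j)$ depends on any selected coefficient. Integrating by parts in each $\xi_i$, we get

$$\sum_{i\in\mathcal I}w_i\,\partial_i\Lambda(x)=-E\Big[\Psi(m(x_1),\dots,m(x_n))\sum_{i\in\mathcal I}\frac{w_im'(x_i)}{\alpha_i}\,\phi(\xi_i)\Big].$$

Given the unselected coefficients, the terms of the last sum are independent and centered. By the Cauchy–Schwarz inequality, the square of the right-hand side is at most $C\sum_{i\in\mathcal I}w_i^2/\alpha_i^2$. Since $\ell_i>\min(g_i,1)/2$, the lemma follows. ■
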